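# The Nonmonotone Proximal Bundle Method: Convergence Without Compactness and Sharp Efficiency Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal bundle method of Astorino, Frangioni, Fuduli and Gorgone chooses its step by minimizing a merit function. Its convergence theorem requires bounded subgradients and a compactness condition. We show that both can be dropped under a standard form of aggregation: with nonincreasing, nonsummable proximal parameters, the method minimizes every finite convex function on $\mathbb R^n$. For arbitrary bundle management, linear growth of the subgradients suffices. We then determine the worst-case complexity for a constant proximal parameter, on Lipschitz functions of unrestricted dimension with a minimizer within a given distance of the starting point. It is $\Theta(\varepsilon^{-3}\log^2(1/\varepsilon))$. The logarithm arises because the iterates can escape to infinity, even on a planar function with three linear pieces that attains its minimum. A simple safeguard removes it. With bounded proximal parameters, no step rule that keeps the merit function monotone can improve on $\varepsilon^{-3}$.

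**Keywords:** *Nonsmooth optimization, bundle methods, nonmonotone algorithm, worst-case complexity*

## 1 Introduction

Consider the problem

$$f^*=\inf\{\,f(x)\;:\;x\in\mathbb R^n\,\}\ \ge-\infty ,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and an oracle returns its value and one subgradient at any point. A proximal bundle method minimizes a cutting plane model of $f$, stabilized around a *center* with a *proximal parameter* $t$, and calls the oracle at the resulting *trial point*. Classically, a descent test then decides whether the center moves there.

Astorino, Frangioni, Fuduli and Gorgone [1] replace that test by a one-dimensional minimization. The new center may be any point of the segment joining the old one to the trial point. It is chosen to decrease a *merit function* $\zeta=\bar f+\delta$, where $\bar f$ is an upper estimate of $f$ at the center and $\delta$ is the gap between $\bar f$ and the value of the master problem. The value of $f$ may increase.

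Their main result [1, Theorem 5] assumes that $t$ is nonincreasing, $\bar f$ is bounded below, and *the subgradients are bounded along the whole run*. It concludes that $\liminf\delta=0$, and establishes optimality in two cases. In the first, $t$ stays away from zero and *the centers have a cluster point*. In the second, $\liminf\delta/t=0$ and $f$ is $*$-*compact*, meaning that the excess of one level set over another is finite for levels above $f^*$. The theorem is stated for the classical test, viewed as a heuristic, and its proof covers every step that does at least as well. The authors observe that standard bundle methods need neither boundedness nor compactness, and leave open whether theirs does.

They also give an $O((LD/\varepsilon)^3/\bar\tau)$ efficiency estimate, where $L$ bounds the subgradients and $D$ bounds the distance between any two iterates. Since $\bar\tau\le t\varepsilon/D^2$, this is of order $\varepsilon^{-4}$ for constant $t$.

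More is known about other step rules. With the classical test, convergence holds for all finite convex functions [2, 6]; see [4] for general stabilizing terms. For Lipschitz functions and constant $t$ the complexity is $O(\varepsilon^{-3})$ [7, 3], and better exponents hold under Hölder smoothness [10]. The optimal order $\varepsilon^{-2}$ is attained by tests involving the target accuracy [9, 10], and by recent parameter-free methods of different design [5, 8]. These analyses do not cover the steps of [1], which can move the center without passing any descent or accuracy test. We know of no later analysis that does.

We prove the following results about these steps.

- **Convergence.** For nonincreasing parameters with $\sum t_k=\infty$, the values converge to $f^*$ for every finite convex $f$, provided that old aggregate cuts are passed on only through the current one. Without that proviso, linear growth of the subgradients suffices. No compactness is needed in either case (Theorem 4).
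- **Efficiency.** For Lipschitz $f$ with a minimizer and constant $t$, the method needs $O(\varepsilon^{-3}\log^2(1/\varepsilon))$ iterations. The constant involves the initial distance to a minimizer, and no diameter (Theorem 5).
- **Sharpness.** In that setting the centers can diverge like $\sqrt{\log k}$ (Theorem 6), and the efficiency estimate is attained in high dimension. Moreover, if $t$ is bounded, every choice of steps, upper models and bundles that keeps $\zeta$ monotone needs order $\varepsilon^{-3}$ iterations in the worst case (Theorem 8).

Section 2 recalls the algorithm, and Section 3 derives the inequalities satisfied by its merit function. Section 4 proves convergence and the efficiency estimates (§4.1). Section 5 contains the divergent example (§5.1) and the lower bounds (§5.2), and Section 6 concludes.

## 2 The algorithm

A *cut* is an affine function $\ell\le f$, and a *bundle* $\mathcal B$ is a finite set of cuts. We use the dual form of the master problem:

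$$\phi_{\mathcal B,t}(x)=\max_{\ell\in\operatorname{conv}\mathcal B}\phi_t(\ell;x),\qquad \phi_t(\ell;x)=\ell(x)-\tfrac t2\|\nabla\ell\|^2 .\tag{2}$$

Expanding the square gives

$$\phi_t((1-\tau)\ell+\tau\ell';x)=\phi_t(\ell;x)+\tau(\ell'-\ell)(x-t\nabla\ell)-\tfrac{\tau^2t}2\|\nabla\ell'-\nabla\ell\|^2 .\tag{3}$$

Hence $\ell\in\operatorname{conv}\mathcal B$ solves (2) if and only if

$$\ell'(x-t\nabla\ell)\le\ell(x-t\nabla\ell)\qquad\forall\,\ell'\in\mathcal B .\tag{4}$$

The solution is unique, and it satisfies

$$\phi_t(\ell';x)\le\phi_{\mathcal B,t}(x)-\tfrac t2\|\nabla\ell'-\nabla\ell\|^2\qquad\forall\,\ell'\in\operatorname{conv}\mathcal B .\tag{5}$$

A *run* is a sequence generated by the scheme below, with parameters $0<t_k\le\bar t$. This is the algorithm of [1, §4] without its stopping test.

0. Choose $\bar x_0$ and let $c_{-1}$ be the oracle's linearization there. Set $\bar f_0=f(\bar x_0)$, $\mathcal B_0=\{c_{-1}\}$ and $k=0$.

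1. Let $\ell_k$ solve (2) for $(\mathcal B_k,t_k,\bar x_k)$, with slope $z_k$ and optimal value $\phi_k$.

2. Call the oracle at $x_k=\bar x_k-t_kz_k$, obtaining $g_k\in\partial f(x_k)$ and $c_k=f(x_k)+\langle g_k,\cdot-x_k\rangle$.

3. Put $x(\lambda)=\bar x_k-\lambda t_kz_k$. Choose a bundle $\mathcal B'_k$ and an *upper model* $U_k$ with
$$\{\ell_k,c_k\}\subseteq\mathcal B'_k\subseteq\mathcal B_k\cup\{\ell_k,c_k\},\qquad f(x(\lambda))\le U_k(\lambda)\le(1-\lambda)\bar f_k+\lambda f(x_k).$$
Select $\lambda_k\in[0,1]$, and set $\bar x_{k+1}=x(\lambda_k)$ and $\bar f_{k+1}=U_k(\lambda_k)$.

4. Let $\tilde\ell_k$ solve (2) for $(\mathcal B'_k,t_k,\bar x_{k+1})$. Choose $\mathcal B_{k+1}\subseteq\operatorname{conv}(\mathcal B_k\cup\{c_k\})$ with $\tilde\ell_k\in\operatorname{conv}\mathcal B_{k+1}$. Increase $k$ and return to 1.

The gap, the merit function and its decrease are

$$\delta_k=\bar f_k-\phi_k\ge\tfrac{t_k}2\|z_k\|^2,\qquad\zeta_k=\bar f_k+\delta_k,\qquad\Delta_k=\zeta_k-\zeta_{k+1}.$$

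Along the segment, the merit function is $Z_k(\lambda)=2U_k(\lambda)-\phi_{\mathcal B'_k,t_k}(x(\lambda))$. We distinguish three ways of selecting $\lambda_k$.

- A *merit step* is any $\lambda_k$ with $Z_k(\lambda_k)\le\min\{Z_k(0),Z_k(1)\}$. This includes the exact minimization proposed in [1].
- A *safeguarded step* computes a merit step $\lambda$ and accepts it if $Z_k(\lambda)\le\zeta_k-\lambda\delta_k/4$. Otherwise it takes $\lambda_k=0$.
- A *classical step*, for a fixed $m\in(1/2,1)$, takes $\lambda_k=1$ if $\bar f_k-f(x_k)\ge m(\bar f_k-\ell_k(x_k))$, and $\lambda_k=0$ otherwise.

The *minimal version* of the algorithm uses merit steps, $\mathcal B'_k=\{\ell_k,c_k\}$, $\mathcal B_{k+1}=\{\tilde\ell_k\}$, and the linear model $U_k(\lambda)=(1-\lambda)\bar f_k+\lambda f(x_k)$. Here $Z_k$ is concave, so $Z_k(1)<Z_k(0)$ forces $\lambda_k=1$.

Let $I_k$ be the set of indices $i<k$ such that $c_i$ belongs to all of $\mathcal B_{i+1},\dots,\mathcal B_k$. A run uses *standard aggregation* if, for all large $k$,

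$$\mathcal B_{k+1}\subseteq\operatorname{conv}\big(\{\ell_k,c_k\}\cup\{c_i:i\in I_k\}\big).\tag{6}$$

This holds for the minimal version and when nothing is discarded. It also holds when any selection of the stored oracle cuts is kept together with the current aggregate, in the manner of [6].

## 3 The merit function

Every run satisfies the usual distance inequality (cf. [2]). Indeed, expanding the square and using $\lambda_k^2\le\lambda_k$ gives

$$\|\bar x_{k+1}-w\|^2\le\|\bar x_k-w\|^2+2\lambda_kt_k\big(\ell_k(w)-\phi_k\big)\qquad\forall\,w .\tag{7}$$

Since $\ell_k\le f$, we also have

$$\bar f_k-f(w)\le\delta_k+\|z_k\|\,\|\bar x_k-w\|\qquad\forall\,w .\tag{8}$$

The step rule enters the upper bounds only through the following properties. Put

$$\mu_k=\min\{1,\ \delta_k/(t_k\|g_k-z_k\|^2)\},$$

with $\mu_k=1$ if $g_k=z_k$.

**Definition 1** *A run is* admissible, *with constant $\kappa\in(0,1]$, if for all $k$*

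$$\Delta_k\ge\kappa\mu_k\delta_k ,\tag{9}$$

$$\bar f_{k+1}-\bar f_k\le\Delta_k/2 .\tag{10}$$

*It is* strongly admissible *if also $\Delta_k\ge\kappa\lambda_k\delta_k$ for all $k$.*

Inequality (9) is [1, (53)] up to constants. The additional inequality (10) bounds every increase of $\bar f$ by the simultaneous decrease of $\zeta$.

**Lemma 2** *Let $t_k$ be nonincreasing. Merit steps give an admissible run with $\kappa=1/4$. Safeguarded steps give a strongly admissible run with $\kappa=1/4$. Classical steps give a strongly admissible run with $\kappa=\min\{4m-2,(1-m)^2/2\}$.*

**Proof.** Drop the index $k$. Step 4 and $t_+\le t$ give $\zeta_+\le Z(\lambda)$. Let $e=f(x)-\ell(x)\ge0$. Using the cut $\ell$ at the point $x$, we obtain

$$Z(1)\le2f(x)-\phi_t(\ell;x)=\zeta-2(\delta-e).\tag{11}$$

For $\eta\in(0,1]$, identity (3) with $\ell'=c$ and $\tau=\eta\mu$ shows that

$$e\ge\eta\delta\quad\Longrightarrow\quad Z(0)\le\zeta-\eta^2\mu\delta/2 .\tag{12}$$

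Consider a merit step. Inequality (9) follows from (11) if $e\le3\delta/4$, and from (12) with $\eta=3/4$ otherwise.

To prove (10), let $z^0$ and $\phi^0$ be the optimal slope and value of (2) for $(\mathcal B',t,\bar x)$, and let $\tilde z=\nabla\tilde\ell$. Then

$$2\bar f_+-\phi_t(\tilde\ell;\bar x)+\lambda t\langle\tilde z,z\rangle=Z(\lambda)\le Z(0)\le2\bar f-\phi^0 .$$

In particular $\Delta\ge\phi^0-\phi$. Applying (5) twice, together with $-\lambda\langle\tilde z,z\rangle\le\|\tilde z-z\|^2/4$, gives

$$2(\bar f_+-\bar f)\le-\tfrac t2\|\tilde z-z^0\|^2+\tfrac t4\|\tilde z-z\|^2\le\tfrac t2\|z-z^0\|^2\le\phi^0-\phi\le\Delta .$$

For a safeguarded step, only the case of rejection remains. There $Z(1)>\zeta-\delta/4$, so (11) gives $e\ge3\delta/4$. The step $\lambda=0$ then satisfies (9) by (12), and it does not increase $\bar f$.

For a classical step, note that $\bar f-\ell(x)=\delta+t\|z\|^2/2\in[\delta,2\delta]$. If the test passes, then $e\le2(1-m)\delta$, and (11) gives $\Delta\ge(4m-2)\delta$. If it fails, (12) applies with $\eta=1-m$. In both cases $\bar f_+\le\bar f$. ■

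## 4 The convergence proof

Inequality (9) alone allows the centers to escape to infinity while the subgradients grow so fast that $\delta_k$ never vanishes. The next lemma rules this out. Steep cuts are very negative on bounded sets, and we use this to construct a fixed point from which the centers eventually cannot move away.

**Lemma 3** *Suppose that a run uses standard aggregation, that $\bar f_k\le F<\infty$ for all $k$, and that $\phi_k$ has a finite limit $b$. Then $\liminf\|g_k\|<\infty$.*

**Proof.** Assume $\|g_k\|\to\infty$. Subgradients are bounded on bounded sets, so $\|x_k\|\to\infty$. The distances $\|x_k-\bar x_k\|\le\sqrt{2\bar t\delta_k}$ are bounded, so $\|\bar x_k\|\to\infty$ as well. Furthermore, $c_k(w)+\|g_k\|\le f(w+g_k/\|g_k\|)$, whence

$$\sup_{w\in K}c_k(w)\to-\infty\qquad\text{for every bounded set }K .\tag{13}$$

*Step 1: flat cuts.* Choose an infinite index set $J$ for which the subspace

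$$N=\{\,z:\ \sup_{j\in J}|\langle z,\bar x_j\rangle|<\infty\,\}$$

has the largest possible dimension. By maximality, $|\langle z,\bar x_j\rangle|\to\infty$ along $J$ for each $z\notin N$, and passing to an infinite subset of $J$ does not change $N$.

Call a cut *flat* if its slope lies in $N$. Every cut is at most $F$ at the centers. Therefore

$$\ell(\bar x_j)\to-\infty\ \text{ along }J\qquad\text{for every cut }\ell\text{ that is not flat.}\tag{14}$$

Let $P$ be the orthogonal projector onto $N$. The points $P\bar x_j$ and $Px_j$ are bounded along $J$, so we may assume $Px_j\to w_\infty$.

*Step 2: flat cuts that are never discarded.* Let $I$ be the set of indices $i$ such that $c_i$ is flat and belongs to $\mathcal B_k$ for all $k>i$. We claim that there are $w_0$ and $\beta$ with

$$c_i(w_0)\le\beta\le\phi_k\qquad\text{for all }i\in I\text{ and all large }k .\tag{15}$$

For $i\in I$ and $k>i$, condition (4) gives $c_i(x_k)\le\ell_k(x_k)\le\phi_k$. Since $c_i(x_j)=c_i(Px_j)$, it follows that $c_i(w_\infty)\le b$. If $\phi_k\ge b$ for all large $k$, take $w_0=w_\infty$ and $\beta=b$.

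Otherwise $\phi_k<b$ infinitely often. By (13), all but finitely many $c_i$ are at most $b-1$ on the unit ball around $w_\infty$. Choose $k$ larger than the exceptional indices, with $\phi_k<b$. Choose $\eta\in(0,1]$ so that $w_0=(1-\eta)w_\infty+\eta x_k$ lies in that ball. Then (15) holds with

$$\beta=\max\{b-1,\ (1-\eta)b+\eta\phi_k\}<b .$$

*Step 3: a point where the whole bundle is low.* For $j\in J$, set

$$v_j=w_0+P(w_0-\bar x_j),\qquad y_j=(v_j+\bar x_j)/2 .$$

The $v_j$ are bounded, and $Py_j=Pw_0$. This has three consequences.

- For $i\in I$, we have $c_i(y_j)=c_i(w_0)\le\beta$.
- By (13), there is $i_0$ such that $c_i(v_j)\le2\beta-F$ for all $i\ge i_0$ and $j\in J$. For these indices, $c_i(y_j)\le\beta$.
- By (14), $\ell(y_j)\to-\infty$ along $J$ for every cut $\ell$ that is not flat.

The cut $\ell_k$ fails to be flat infinitely often. Otherwise $\bar x_k-P\bar x_k$ would eventually be constant, and the centers would be bounded along $J$. So we can fix $h\ge i_0$ such that $\ell_h$ is not flat, (6) and (15) hold for $k\ge h$, and every $i\in I_h$ with $i<i_0$ indexes a cut that is never discarded.

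Each of the finitely many cuts $\ell_h$, $c_h$ and $c_i$ ($i\in I_h$) falls under one of the three cases above. Hence all of them are at most $\beta$ at $w=y_j$ for a sufficiently large $j\in J$. By (6), so is every cut of $\mathcal B_{h+1}$.

All later oracle cuts are also at most $\beta$ at $w$. By induction, $\ell_k(w)\le\beta\le\phi_k$ for every $k>h$. Now (7) shows that $\|\bar x_k-w\|$ is eventually nonincreasing, which contradicts $\|\bar x_k\|\to\infty$. ■

**Theorem 4** *Let $f:\mathbb R^n\to\mathbb R$ be convex. Consider an admissible run that satisfies at least one of the following conditions:*

- *a) it uses standard aggregation;*
- *b) $\|g_k\|\le C(1+\|x_k\|)$ for some $C$ and all $k$;*
- *c) it is strongly admissible.*

*Then $\bar f_k$ has a limit $\bar f_\infty\ge-\infty$, and $\delta_k\to0$ if this limit is finite. If moreover*

$$\textstyle\sum_kt_k=\infty\qquad\text{or}\qquad\liminf_k\delta_k/t_k=0,\tag{16}$$

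*then $\bar f_k\to f^*$ and $f(\bar x_k)\to f^*$. Under c) and (16), the centers converge to a minimizer whenever one exists.*

**Proof.** By (9), $\zeta_k$ is nonincreasing. If it tends to $-\infty$, so does $\bar f_k$. Otherwise $\sum\Delta_k<\infty$, and $\bar f_k$ has a limit because $\bar f_k+\zeta_k/2$ is nonincreasing by (10). Since $f^*\le f(\bar x_k)\le\bar f_k$, nothing remains to be proved if $\bar f_\infty=-\infty$. We may therefore assume that $\bar f_k$, $\zeta_k$, $\delta_k$ and $\phi_k$ all have finite limits.

Suppose that $\lim\delta_k>0$. Then (9) gives $\sum\mu_k<\infty$, so $t_k\|g_k-z_k\|^2\to\infty$. As $t_k\|z_k\|^2\le2\delta_k$ and $t_k\le\bar t$, we obtain $\|g_k\|\to\infty$. Each of the three conditions leads to a contradiction.

- Under a), Lemma 3 applies.
- Under b), inequality (7) gives $\|\bar x_k\|^2=O(k)$. Thus $\|x_k\|^2$ and $\|g_k\|^2$ are $O(k)$. So is $\|z_k\|^2$, because $z_k$ is a convex combination of earlier subgradients. Hence $\sum\mu_k=\infty$.
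- Under c), we have $\sum\lambda_k<\infty$. The centers and the trial points are then bounded, and so are the $g_k$.

Therefore $\delta_k\to0$ and $\phi_k\to\bar f_\infty$.

Next suppose that $f(w)<\bar f_\infty$ for some $w$. Eventually $\ell_k(w)\le f(w)\le\phi_k$, so the centers are bounded by (7). The trial points are bounded too, and thus $\|g_k-z_k\|\le M$ for some $M>0$. By (8), there is $\gamma>0$ such that $\delta_k/t_k\ge\|z_k\|^2/2\ge\gamma$ for large $k$. For these $k$, (9) yields

$$\Delta_k\ge\kappa\gamma\min\{1,\gamma/M^2\}\,t_k .$$

Hence $\sum t_k<\infty$, and both alternatives in (16) fail. So (16) implies $\bar f_\infty=f^*$.

Finally, assume c) and (16), and let $w$ be any minimizer. Since $f^*-\phi_k\le\delta_k$, inequality (7) gives

$$\|\bar x_{k+1}-w\|^2\le\|\bar x_k-w\|^2+2\bar t\Delta_k/\kappa .$$

Thus $\|\bar x_k-w\|$ converges. The centers have a cluster point, which is a minimizer. Taking it as $w$ completes the proof. ■

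Three remarks relate Theorem 4 to earlier results.

- The hypotheses of [1, Theorem 5] imply b), and each of its two cases implies (16). That theorem is therefore contained in Theorem 4, with limits in place of lower limits.
- For classical steps, the conclusion is essentially the known one [2, 6]. The substance of the theorem lies in a) and b), which cover unmodified merit steps.
- Some condition like (16) is necessary. If $f$ is $L$-Lipschitz, the centers travel at most $L\sum t_k$.

### 4.1 Efficiency estimates

Let $t_k\equiv t$, let $f$ be $L$-Lipschitz, and let $w$ be a minimizer with $\|\bar x_0-w\|\le D$. The errors $E_k=\zeta_k-f^*$ of an admissible run satisfy

$$\delta_k\le E_k\le E_0\le\bar E:=LD+tL^2/2 .$$

We first bound how far the centers can drift from $w$. The rest is a recurrence of the kind used in [7, 3].

**Theorem 5** *In this setting, consider an admissible run with any bundle management. For $0<\varepsilon<\bar E$, put*

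$$R_\varepsilon^2=D^2+\frac{2t}\kappa\Big(\bar E+8tL^2\ln\frac{\bar E}\varepsilon\Big).$$

*Then $f(\bar x_k)-f^*\le E_k\le\varepsilon$ for all*

$$k\ge\frac{86\,L^2R_\varepsilon^4}{\kappa\,t\,\varepsilon^3}.\tag{17}$$

*Moreover, $\|\bar x_k-w\|=O(\sqrt{\log k})$. For a strongly admissible run, (17) is valid with the logarithmic term omitted from $R_\varepsilon^2$.*

**Proof.** By (7), iteration $j$ increases the squared distance to $w$ by at most $2t\lambda_j(2\delta_j-E_j)$. This quantity is at most $2t\lambda_j\delta_j$, and it is positive only if $\delta_j>E_j/2$. In that case, (9) and $\|g_j-z_j\|\le2L$ give

$$\delta_j\le\frac{\Delta_j}\kappa\max\Big\{1,\frac{4tL^2}{\delta_j}\Big\}\le\frac{\Delta_j}\kappa\Big(1+\frac{8tL^2}{E_j}\Big).$$

Suppose $E_k>\varepsilon$. Summing, and using $\Delta_j/E_j\le\ln(E_j/E_{j+1})$, we find $\|\bar x_j-w\|\le R:=R_\varepsilon$ for all $j\le k$. For a strongly admissible run, we use $\lambda_j\delta_j\le\Delta_j/\kappa$ instead and obtain the bound without the logarithm. In both cases $R^2\ge D^2+2t\bar E$.

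By (8), $E_j\le2\delta_j+R\sqrt{2\delta_j/t}$. Since $R^2\ge2tE_j$, this forces

$$\delta_j\ge tE_j^2/(8R^2).$$

We have $R\ge\max\{D,tL\}$, so $E_j\le3LR/2$, and the right-hand side is at most $4tL^2$. Hence (9) gives $\Delta_j\ge\kappa tE_j^4/(256L^2R^4)$. By convexity of $E\mapsto E^{-3}$,

$$E_{j+1}^{-3}-E_j^{-3}\ge\frac{3\Delta_j}{E_j^4}\ge\frac{3\kappa t}{256L^2R^4}\qquad(j<k).$$

Summing and using $E_k>\varepsilon$ shows that $k$ violates (17).

For the growth of the centers, take $k\ge2$ and $\varepsilon=\bar E/k$. The distance to $w$ is at most $R_\varepsilon$ while $E_j>\varepsilon$. The iteration that crosses this level adds at most $2t\bar E$ to its square, and each later one adds at most $2t\varepsilon$. Thus

$$\|\bar x_k-w\|^2\le R_{\bar E/k}^2+4t\bar E=O(\log k).\qquad■$$

The proof works with any $R$ that bounds the distances and satisfies $R^2\ge D^2+2t\bar E$. So the estimate is also $O(\varepsilon^{-3})$ when the level set $\{f\le\zeta_0\}$ is bounded, with a constant depending on its diameter.

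## 5 Sharpness of the estimates

### 5.1 An unbounded sequence of centers

With classical steps and constant $t$, the centers converge whenever a minimizer exists. With merit steps this is false, and the growth allowed by Theorem 5 actually occurs. In the example below, the weight of the first cut in the aggregate decays so slowly that it pushes the centers infinitely far along the solution set.

**Theorem 6** *Apply the minimal version with $t=1$ to*

$$f_1(s,v)=\max\{\,v,\ -v,\ -0.06\,s-2v\,\},\qquad\bar x_0=(1.94,\,-1.95).$$

*Although the origin is a minimizer, $\|\bar x_{k+1}\|^2\ge\frac16\ln(k+5)$ for every $k\ge0$.*

**Proof.** We define scalar sequences, estimate them, and then check that they describe the run.

Start from $s_0=2$, $a_0=1/20$, $q_0=2$ and $\pi_0=1/50$, and set

$$s_{k+1}=\frac{s_k+\pi_k(1-a_k)}{1+\pi_k^2},\qquad a_{k+1}=\pi_ks_{k+1},$$

$$q_{k+1}=a_k+a_{k+1},\qquad\pi_{k+1}=\pi_k\frac{1-q_{k+1}}{1+q_{k+1}}.$$

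With $p_k=\pi_k(1+q_k)$, these formulas give

$$s_{k+1}-s_k=\pi_k(1-q_{k+1})=p_{k+1}.\tag{18}$$

*Estimates.* We claim that for $k\ge1$

$$0<q_k\le\tfrac1{10},\qquad s_k\ge s_{k-1}\ge2,\qquad\tfrac45a_{k-1}\le a_k\le a_{k-1}-\tfrac23q_k^2 .\tag{19}$$

For $k=1$ this follows from $2\le s_1\le2.02$. Assume (19) up to $k$. Then $s_{k+1}\le s_k+\pi_k$, and $\pi_k/s_k\le\pi_{k-1}/s_k=a_k/s_k^2\le q_k/4$. Therefore

$$\frac{a_{k+1}}{a_k}=\frac{1-q_k}{1+q_k}\cdot\frac{s_{k+1}}{s_k}\le\frac{1-q_k}{1+q_k}\Big(1+\frac{q_k}4\Big)\le1-\frac43q_k .\tag{20}$$

It follows that $q_{k+1}\le\min\{q_k,2a_k\}$ and $a_k-a_{k+1}\ge\frac43q_ka_k\ge\frac23q_{k+1}^2$. By (18), $s_{k+1}\ge s_k$, so the equality in (20) gives $a_{k+1}/a_k\ge9/11$. This proves (19).

Since $q_k\le9a_k/4$, the same equality yields

$$\frac1{a_{k+1}}-\frac1{a_k}\le\frac{2q_k}{(1-q_k)a_k}\le5\qquad(k\ge1).$$

Also $1/a_1\le25$, and $s_k^2-s_{k-1}^2\ge p_ks_k=(1-q_k)a_k$. Summing these two recurrences, we obtain

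$$a_k\ge\frac1{5(k+4)},\qquad s_k^2\ge\frac16\ln(k+5).\tag{21}$$

*The run.* We show by induction that

$$\ell_k(s,v)=-p_ks-(-1)^kq_kv,\qquad\bar x_{k+1}=x_k=(s_k,(-1)^ka_k).$$

The formulas for $\ell_0$ and $x_0$ are immediate. Suppose those for $\ell_k$ and $x_k$ hold. For $k\ge1$ we have

$$0.06\,s_k=3\pi_0s_k\ge3a_k ,\tag{22}$$

so the third piece of $f_1$ is negative at $x_k$. It is also negative at $x_0$. Hence $f_1(x_k)=a_k$ and $c_k=(-1)^kv$.

Let $z^0$ be the optimal slope for $\{\ell_k,c_k\}$ at $\bar x_k$. Since $\langle g_k,z_k\rangle=-q_k<0$, we have $\langle z^0,z_k\rangle\le\|z_k\|^2$. Using the same optimal cut at $x_k$ gives

$$Z_k(1)\le Z_k(0)-2(\bar f_k-a_k)+\|z_k\|^2 .$$

For $k=0$, we have $\bar f_0-a_0>3$ and $\|z_0\|^2<5$. For $k\ge1$, we have $\bar f_k=a_{k-1}$ and $p_k\le a_k/s_k\le q_k/4$, so (19) gives

$$\|z_k\|^2\le\tfrac{17}{16}q_k^2<2(a_{k-1}-a_k).$$

Thus $Z_k(1)<Z_k(0)$ in all cases, and $\bar x_{k+1}=x_k$.

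Finally, put $\theta=(1-q_{k+1})/(1+q_k)\in(0,1)$. The cut $\theta\ell_k+(1-\theta)c_k$ is the claimed $\ell_{k+1}$. By (18), its trial point is the claimed $x_{k+1}$. Both $\ell_k$ and $c_k$ equal $-a_{k+1}$ there, so this cut is optimal by (4). This completes the induction, and (21) proves the theorem. ■

### 5.2 Lower bounds

We use a maximum of coordinates with a resisting oracle, as in [11]. The dimension may depend on the number of iterations, and the oracle may choose any subgradient in view of the history. The additional ingredient is the use of two sizes of subgradient. Occasional short ones keep the gap small, and with a small gap the long ones permit very little motion.

For $\sigma,b>0$ and an integer $r$, give the coordinates of $u\in\mathbb R^{2r}$ weights $\omega_i$. Let $r$ of them be *long*, with $\omega_i=b$, and $r$ be *short*, with $\omega_i=\sqrt{11}\,\sigma$. Define

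$$f_2(s,u)=\max\{\,0,\ \sigma s,\ \sigma s+\max_i\omega_iu_i\,\}.$$

Its minimum value is zero, attained at the origin.

**Lemma 7** *Let $S^2\ge40\bar t\varepsilon$ with $S,\varepsilon>0$, and set*

$$\sigma=\frac{2\varepsilon}S,\qquad K=\frac{b^2S^4}{1408\,\bar t\varepsilon^3},\qquad r\ge K+2 .$$

*There is an oracle for $f_2$ with the following property. In every run started at $(S,0)$ with $\zeta_k$ nonincreasing, the points $\bar x_k$ and $x_k$ have $s\ge S/2$, and hence $f_2\ge\varepsilon$, for all $k\le K$.*

**Proof.** The oracle returns the cut $\sigma s+\omega_iu_i$ for a coordinate $i$ not used before. It chooses a short coordinate at $\bar x_0$, and at $x_k$ whenever $\delta_k>10\bar t\sigma^2$. Otherwise it chooses a long one.

We argue by induction on $k$, assuming that the earlier trial points have $s\ge S/2$. Every aggregate has the form $\ell_j=\sigma s+\langle d_j,u\rangle$ with $d_j\ge0$. Consequently

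$$\bar x_k=(S-\sigma T_k,\ u^k),\qquad T_k=\sum_{j<k}\lambda_jt_j,\qquad u^k=-\sum_{j<k}\lambda_jt_jd_j\le0 .$$

On each segment $[\bar x_j,x_j]$ with $j<k$, we have $f_2=\sigma s$, and the unused coordinates vanish. So the oracle's answers are valid, $\bar f_{j+1}=f_2(\bar x_{j+1})$, and $c_j$ is exact at $\bar x_{j+1}$. Monotonicity of $\zeta$ becomes

$$\delta_{j+1}\le\delta_j+\sigma^2\lambda_jt_j .\tag{23}$$

Because $c_j\in\mathcal B'_j$ is exact at $\bar x_{j+1}$, we have $\bar f_{j+1}-\phi_{t_j}(\tilde\ell_j;\bar x_{j+1})\le t_j\|g_j\|^2/2$. Replacing $t_j$ by $t_{j+1}$ multiplies the left-hand side by at most $\bar t/t_j$. Hence $\delta_{j+1}\le\bar t\|g_j\|^2/2$.

In particular, the gap is at most $6\bar t\sigma^2$ initially and after every short answer. By (23), it never exceeds $11\bar t\sigma^2$, and $T$ grows by at least $4\bar t$ between consecutive short answers. So at most $1+T_k/(4\bar t)$ of the cuts $c_{-1},\dots,c_{k-1}$ are short.

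Since $\delta_j=-\langle d_j,u^j\rangle+t_j(\sigma^2+\|d_j\|^2)/2$, we have $\|u^{j+1}\|^2\le\|u^j\|^2+2\lambda_jt_j\delta_j$. Thus

$$\|u^k\|^2\le22\,\bar t\sigma^2T_k .$$

Let $\xi_i=1/\omega_i$ on the coordinates used so far, and $\xi_i=0$ on the others. Then $\langle\xi,d_j\rangle=1$ for all $j<k$, so $T_k=-\langle\xi,u^k\rangle$. The Cauchy–Schwarz inequality gives

$$T_k\le22\,\bar t\sigma^2\|\xi\|^2\le22\,\bar t\sigma^2\Big(\frac k{b^2}+\frac{1+T_k/(4\bar t)}{11\sigma^2}\Big),$$

that is, $T_k\le\bar t\,(4+44\sigma^2k/b^2)$. The first coordinates of $\bar x_k$ and $x_k$ are therefore at least

$$S-5\bar t\sigma-44\,\bar t\sigma^3k/b^2\ \ge\ S-S/4-S/4 .\qquad■$$

The lemma applies directly to every step rule. For merit steps, we can first let the centers drift away as in Theorem 6, and then use the lemma to make their return slow.

**Theorem 8** *Let $L,D>0$. In each case below there are an $L$-Lipschitz convex function in sufficiently high dimension, a starting point within distance $D$ of a minimizer, and an oracle, such that $\min\{f(\bar x_k),f(x_k)\}\ge f^*+\varepsilon$ for all $k\le K$.*

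*i) The run is arbitrary, subject to $t_k\le\bar t$ and $\zeta_{k+1}\le\zeta_k$. Here $0<\varepsilon\le\min\{LD/7,\ D^2/(40\bar t)\}$ and*

$$K=\frac{L^2D^4}{1600\,\bar t\,\varepsilon^3}.$$

*ii) The run is that of the minimal version with constant $t$. Here $\rho=\min\{D,tL\}/3$, $0<\varepsilon\le\varepsilon_0\rho^2/t$ and*

$$K=C_0\,\frac{L^2\rho^4}{t\,\varepsilon^3}\,\ln^2\frac{\rho^2}{t\varepsilon},$$

*where $\varepsilon_0$ and $C_0$ are positive absolute constants.*

**Proof.** For i), apply Lemma 7 with $S=D$ and $b^2=L^2-\sigma^2$. Since $\sigma\le2L/7$, we have $12\sigma^2\le L^2$, so $f_2$ is $L$-Lipschitz. Also $b^2\ge45L^2/49$, which gives the stated $K$.

For ii), observe that a run on $f$ with parameter 1, scaled by $\rho$, is a run on $(\rho^2/t)f(\cdot/\rho)$ with parameter $t$. It therefore suffices to treat $t=\rho=1$, $L\ge3$ and $D\ge3$, with $\varepsilon$ below an absolute constant.

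Use the sequences of Theorem 6 and put $h=\lfloor\varepsilon^{-1/3}\rfloor$. For small $\varepsilon$, (19) and (21) give

$$a_{h-1}-a_h\ge\tfrac83a_h^2\ge3\varepsilon,\qquad s_h^2\ge\tfrac1{18}\ln(1/\varepsilon).$$

Take $f_2$ from Lemma 7 with $\bar t=1$, $S=s_h$ and $b=L/2$, so that $\sigma\le\varepsilon$. Define

$$f(s,v,u)=\max\{\,f_1(s,v),\ a_h+f_2(s,u)\,\},\qquad\bar x_0=(1.94,\,-1.95,\,0).$$

This function is $L$-Lipschitz. Its minimum $f^*=a_h$ is attained at the origin, within distance 3 of $\bar x_0$.

At the points $\bar x_0,x_0,\dots,x_{h-1}$ of Theorem 6, with $u=0$, the second term is at most $a_h+2\varepsilon$, whereas $f_1\ge a_h+3\varepsilon$. The run therefore coincides with that of Theorem 6 until the oracle is called at $x_h$. There $f(x_h)=a_h+2\varepsilon$. Let the oracle return a short cut $c_h$ of $a_h+f_2$, so that $\|g_h\|^2=12\sigma^2\le12\varepsilon^2$. Then

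$$Z_h(1)\le f(x_h)+6\varepsilon^2<a_{h-1}=\bar f_h\le Z_h(0),$$

and so $\bar x_{h+1}=x_h$. Since $\ell_h(x_h)=-a_h$ and $\|z_h\|\le1/9$, for small $\varepsilon$ we also have

$$\ell_h(x_h-g_h)\le-a_h+\varepsilon/2\le a_h+2\varepsilon-12\varepsilon^2\le c_h(x_h-g_h).$$

By (4), $\tilde\ell_h=c_h$. Hence $\mathcal B_{h+1}=\{c_h\}$, which is the initial state in Lemma 7 up to the additive constant $a_h$.

From now on, use the oracle of that lemma. The coordinate $v$ stays fixed, with $|v|=a_h$. As long as $s\ge s_h/2$, (22) shows that $f_1=a_h$, so $f=a_h+f_2$ at the points visited. Since $a_h+f_2\le f$ everywhere, the oracle's answers are subgradients of $f$. By Lemma 7, the error remains at least $\varepsilon$ for

$$\frac{b^2s_h^4}{1408\,\varepsilon^3}\ge C_0\,\frac{L^2\ln^2(1/\varepsilon)}{\varepsilon^3}$$

further iterations. ■

Fix $L$, $D$ and a constant $t$, and let $\varepsilon\to0$. Theorems 5 and 8 show that the worst case over all dimensions and all runs is $\Theta(\varepsilon^{-3}\log^2(1/\varepsilon))$ for merit steps, and $\Theta(\varepsilon^{-3})$ for safeguarded steps.

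## 6 Conclusions and Future Research

Under standard aggregation, neither the boundedness nor the compactness assumption of [1, Theorem 5] is needed. Merit steps do differ from classical ones, however. Their centers can diverge although minimizers exist, and for Lipschitz functions and constant $t$ this costs a factor of order $\log^2(1/\varepsilon)$ in the worst case. The safeguard restores convergence of the centers and gives order $\varepsilon^{-3}$. Within the scheme of Section 2, neither fractional steps nor better upper models can improve that order while $t$ stays bounded and the merit function stays monotone.

Two questions remain open. Theorem 4 does not cover unsafeguarded merit steps when both (6) and the linear growth condition fail. Also, the logarithmic lower bound is proved for the minimal version, and we do not know whether it persists when every cut is kept.
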